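# How accurately can the fully functional estimator date a break away from the leading principal components?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fully functional break date estimator of Aue, Rice and Sönmez (2018) has an error of order $\|\delta_n\|^{-2}$ for a shrinking mean break $\delta_n$. Its limit law degenerates when $\delta_n$ moves away from the leading principal components. This paper determines how much is gained in that case, for $L^p$-$m$-approximable errors with $p>2$ and nonzero long-run covariance, and for $n\|\delta_n\|^2\to\infty$. If $n\|\delta_n\|^4\to0$, the error is at least of order $(n\|\delta_n\|^4)^{-1}$ in every direction, even one that contains no noise. The exact rate and the limit law, which can be a random multiple of the classical one, are found whenever an explicit variance scale is at least of order $\|\delta_n\|^{-p/(p-1)}$. An example shows that this threshold is sharp. Above the threshold, the plug-in confidence interval with Bartlett weights is asymptotically valid in all directions if its bandwidth satisfies $n^{(p-2)/(3p-4)}\ll h\ll n$. For every smaller exponent, its coverage can tend to zero with Gaussian errors.

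**Keywords:** Break date estimation; Confidence intervals; Functional time series; Long-run covariance; Lower bounds

**MSC 2020:** Primary: 62R10, 62M10; Secondary: 60F17, 62G15

## 1 Introduction

This paper is concerned with the accuracy of dating a mean break in a functional time series. Aue, Rice and Sönmez (2018), henceforth ARS, estimate the break date $k^*$ by the maximizer $\hat k_n^*$ of the norm of the functional CUSUM process. For a shrinking break $\delta_n$, they show that $\|\delta_n\|^2(\hat k_n^*-k^*)$ converges to $\sigma^2$ times the maximizer of a Brownian motion with triangular drift. Here $\sigma^2$ is the limiting long-run variance of the errors in the direction of the break.

A central message of ARS is that the estimator improves when the break lies away from the leading principal components, where methods based on dimension reduction do worst. If $\delta_n$ aligns with ever smaller eigenvalues, however, then $\sigma^2=0$. Their theorem then says only that the error is $o_P(\|\delta_n\|^{-2})$. It gives neither a rate nor a basis for confidence intervals.

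Three findings about this case are reported here.

First, the improvement is limited. The estimator implicitly learns the direction of the break from the data, and the error in that direction lets the leading components back in. For $\|\delta_n\|\ll n^{-1/4}$, this forces a dating error of order at least $(n\|\delta_n\|^4)^{-1}$, for every direction and every admissible error process.

Second, a limit law holds under a random normalization, down to a sharp threshold determined by the number of moments of the errors. No assumption on eigenvalue decay or on standardized principal component scores is needed.

Third, above this threshold the validity of the ARS confidence interval depends on the bandwidth of the long-run covariance estimator. ARS compare the bandwidths $n^{1/3}$, $n^{1/4}$ and $n^{1/5}$, and report results for $n^{1/4}$. With Bartlett weights, the first is valid throughout the range of the limit law. Each of the other two can have limiting coverage zero in that range.

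Shrinking break asymptotics for scalar time series are treated in Bai (1994), and their principal component version in Aue et al. (2009). Later work on functional data includes Boniece et al. (2023) on distributional breaks and Cai and Hu (2025) on discretely sampled curves. No exact rate or limit law for the ARS estimator appears to be available when $\sigma^2=0$.

The closest earlier result is that of Wang and Shao (2023). They obtain the rate $\operatorname{tr}(\Sigma^2)/(n\|\delta\|^4)$ for a $U$-statistic estimator applied to independent high-dimensional vectors with covariance $\Sigma$. Their conditions make every single eigenvalue negligible, and their limit is the classical one. In the functional setting the leading eigenvalues are not negligible, which produces a random scale. Serial dependence adds the further difficulty that the usual remainder terms need not be small relative to a vanishing variance.

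The rates and the limit law are given in Section 2, and confidence intervals are studied in Section 3. Section A contains the proofs and Section B the auxiliary results.

## 2 Main results

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $H=L^2[0,1]$. For a random element $Y$, write $\|Y\|_q=(E\|Y\|^q)^{1/q}$. The observations are
$$X_i=\mu+\delta_n\mathbb 1\{i>k^*\}+\varepsilon_i,\qquad 1\le i\le n,$$
where $k^*=\lfloor\theta n\rfloor$ and $\theta\in(0,1)$. The estimator $\hat k_n^*$ is the smallest maximizer over $1\le k\le n$ of $\|U_k\|$, where
$$U_k=\sum_{i=1}^kX_i-\frac kn\sum_{i=1}^nX_i .$$
The following conditions are in force throughout. Apart from $C\ne0$, they are those used by ARS for shrinking breaks. The dependence condition is due to Hörmann and Kokoszka (2010).

**Assumption 2.1.**

(a) *The errors are centered, and $\varepsilon_i=g(e_i,e_{i-1},\ldots)$ for a measurable $g$ and iid innovations $(e_i\colon i\in\mathbb Z)$.*

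(b) *For some $p>2$, $\|\varepsilon_0\|_p<\infty$ and $\sum_{j\ge0}\nu_j<\infty$. Here $\nu_j=\|\varepsilon_0-\varepsilon_{0,j}\|_p$, and $\varepsilon_{0,j}$ is obtained by replacing $(e_l\colon l\le-j)$ with an independent copy.*

(c) *The long-run covariance operator $C=\sum_{j\in\mathbb Z}E[\varepsilon_0\otimes\varepsilon_j]$ is not zero.*

(d) *The break size $a_n=\|\delta_n\|$ satisfies $a_n\to0$ and $na_n^2\to\infty$.*

The nonzero eigenvalues of $C$ are denoted by $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_\ell$. Put $N=k^*(n-k^*)/n$ and
$$v_n=\langle C\delta_n,\delta_n\rangle+\frac{\operatorname{tr}(C^2)}N,\qquad \rho_n=\frac{v_n}{a_n^4},\qquad b_n=a_n^{-p/(p-1)}.\tag{2.1}$$
Both $\rho_n$ and $b_n$ are $O(a_n^{-2})$, and hence $o(n)$.

The break is called *orthogonal to the errors* if $\langle\delta_n,\varepsilon_0\rangle=0$ almost surely for all $n$. The errors are called *martingale differences* if $E[\varepsilon_i\mid\mathcal F_{i-1}]=0$, where $\mathcal F_i=\sigma(e_l\colon l\le i)$.

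### 2.1 Lower and upper bounds for the dating error

The first result holds for every direction of the break.

**Theorem 2.1.** *Under Assumption 2.1, if $L_n\ge1$ and $na_n^4L_n\to0$, then*
$$P\big(|\hat k_n^*-k^*|\le L_n\big)\to0 .$$

For $a_n\ll n^{-1/4}$, no direction therefore improves on the rate $a_n^{-2}$ by more than a factor of order $na_n^2$. This is a bound for $\hat k_n^*$, not a minimax bound over all estimators. The next result shows that it is attained.

**Theorem 2.2.** *Under Assumption 2.1, for every $\eta>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}P\big(|\hat k_n^*-k^*|>K\rho_n+\eta b_n\big)=0 .$$
*If the errors are martingale differences, or if the break is orthogonal to the errors, this also holds with $\eta=0$.*

For a break orthogonal to the errors, $\rho_n=\operatorname{tr}(C^2)/(Na_n^4)$. The two theorems then give the following transition at $a_n\asymp n^{-1/4}$.

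**Corollary 2.1.** *Let Assumption 2.1 hold and let the break be orthogonal to the errors. Then $P(\hat k_n^*=k^*)$ tends to one if $na_n^4\to\infty$, and to zero if $na_n^4\to0$.*

### 2.2 The limit distribution

Let $W$ be a two-sided standard Brownian motion, let $\psi(x)=\theta x^++(1-\theta)x^-$, and set
$$\Xi_\theta=\operatorname*{arg\,max}_{x\in\mathbb R}\{W(x)-\psi(x)\}.$$
The maximizer is almost surely unique. Its distribution function is continuous and strictly increasing, and depends continuously on $\theta$; see Stryhn (1996).

The variance that governs the estimator is taken in the empirical direction
$$\Delta_n=\frac1{n-k^*}\sum_{i>k^*}X_i-\frac1{k^*}\sum_{i\le k^*}X_i=\delta_n+\frac{Z_n}{\sqrt N},$$
where the last equality defines $Z_n$. Put $V_n=\langle C\Delta_n,\Delta_n\rangle$. The invariance principle of Jirak (2013, Theorem 1.2) gives $Z_n\xrightarrow{\mathcal D}\mathcal N(0,C)$ in $H$.

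**Assumption 2.2.** *One of the following holds:*

(a) $\liminf_{n\to\infty}\rho_n/b_n>0$;

(b) *the break is orthogonal to the errors and $na_n^4\to0$.*

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, both $V_n/v_n$ and $v_n/V_n$ are bounded in probability, and*
$$\Big(\frac{a_n^4}{V_n}(\hat k_n^*-k^*),\,Z_n\Big)\xrightarrow{\mathcal D}(\Xi_\theta,Z),$$
*where $Z\sim\mathcal N(0,C)$ is independent of $\Xi_\theta$.*

The exact order of the error is thus $\rho_n$. Evaluating $V_n=\|C^{1/2}\delta_n+C^{1/2}Z_n/\sqrt N\|^2$ gives two regimes.

**Corollary 2.2.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *If $n\langle C\delta_n,\delta_n\rangle\to\infty$, then $a_n^4(\hat k_n^*-k^*)/\langle C\delta_n,\delta_n\rangle\xrightarrow{\mathcal D}\Xi_\theta$.*

(b) *If $\sqrt N\,C^{1/2}\delta_n\to y$ in $H$, then*
$$Na_n^4(\hat k_n^*-k^*)\xrightarrow{\mathcal D}\Xi_\theta\sum_\ell\big(\langle y,\phi_\ell\rangle+\lambda_\ell\zeta_\ell\big)^2,$$
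*where the $\zeta_\ell$ are iid standard normal and independent of $\Xi_\theta$.*

If $\langle C\delta_n,\delta_n\rangle/a_n^2\to\sigma^2>0$, Assumption 2.2(a) is automatic, and part (a) is Theorem 2.4 of ARS. In part (b) the whole spectrum enters the limit, even if the break is orthogonal to every $\phi_\ell$.

The scale $b_n$ cannot be replaced with a sequence of smaller order, either in Theorem 2.2 or in Assumption 2.2(a).

**Theorem 2.4.** *Let $p>2$, $a_n\to0$ and $na_n^2\to\infty$, and let $(na_n^4)^{-1}\le r_n=o(b_n)$. There are 1-dependent errors and breaks of size $a_n$ satisfying Assumption 2.1 such that $\rho_n\asymp r_n$ and, along a subsequence,*
$$|\hat k_n^*-k^*|/r_n\xrightarrow{P}\infty .$$

## 3 Confidence intervals and the choice of bandwidth

Let $\hat\theta=\hat k_n^*/n$, and let $\hat\delta_n$ be the sample mean after $\hat k_n^*$ minus the sample mean up to $\hat k_n^*$. Let $\hat\varepsilon_i$ be $X_i$ minus the mean of its segment. For a deterministic integer bandwidth $h=h_n\ge 1$, the Bartlett estimator of $\langle C\hat\delta_n,\hat\delta_n\rangle$ is
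$$\hat V_n=\frac1n\sum_{i,j=1}^n\Big(1-\frac{|i-j|}h\Big)^+\langle\hat\delta_n,\hat\varepsilon_i\rangle\langle\hat\delta_n,\hat\varepsilon_j\rangle .$$
With $q_u(\theta)$ the $u$-quantile of $\Xi_\theta$ and $\alpha\in(0,1)$, the interval of ARS is
$$I_n=\Big(\hat k_n^*-q_{1-\alpha/2}(\hat\theta)\frac{\hat V_n}{\|\hat\delta_n\|^4},\ \ \hat k_n^*-q_{\alpha/2}(\hat\theta)\frac{\hat V_n}{\|\hat\delta_n\|^4}\Big).$$
Define
$$\gamma_p=\frac{p-2}{3p-4},$$
which increases to $1/3$ as $p\to\infty$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $h\to\infty$ and $h/n\to0$. Suppose that at least one of the following holds:*

(a) $h/n^{\gamma_p}\to\infty$;

(b) *the errors are martingale differences;*

(c) *the break is orthogonal to the errors.*

*Then $\hat V_n/V_n\xrightarrow{P}1$ and $P(k^*\in I_n)\to1-\alpha$.*

It is essential here that the break is estimated. Suppose that $na_n^4\to0$ and $n\langle C\delta_n,\delta_n\rangle\to0$. By Theorem 2.1, the interval built from the true $C$, $\delta_n$ and $\theta$ has coverage tending to zero. Under the conditions of Theorem 3.1, the error in $\hat\delta_n$ supplies exactly the missing random scale.

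The exponent $\gamma_p$ is sharp. Let $(\phi_k)$ be orthonormal, let $(e_{i,k})$ be iid standard normal, and put
$$\varepsilon_i=\sum_{k\ge1}\sqrt{\lambda_k}\,\Big(2^{-k}\sum_{l=0}^{2^k-1}e_{i-l,k}\Big)\phi_k,\qquad\lambda_k=2^{-k}k^{-4}.\tag{3.1}$$

**Theorem 3.2.** *The Gaussian errors (3.1) satisfy Assumption 2.1(a)–(c) for every $p>2$. If $h=O(n^\gamma)$ with $0<\gamma<\gamma_p$, there are breaks satisfying Assumptions 2.1(d) and 2.2(a) with this $p$ such that $P(k^*\in I_n)\to0$.*

For example, $h=\lfloor n^{1/4}\rfloor$ fails for suitable breaks of size $n^{-1/3}$. This example meets the hypotheses listed for Theorem 3.1 of ARS, with $\sigma^2=0$. (Their additional condition $j\nu_j\to0$ follows from Lemma B.1(a).) That theorem therefore needs a restriction such as $\sigma^2>0$. No claim about coverage is made here when Assumption 2.2 fails.

## A Proofs

Throughout, $c$ denotes positive constants that do not depend on $n$, and $\hat\jmath=\hat k_n^*-k^*$. The partial sums around the break are
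$$A_j=\sum_{i=k^*+1}^{k^*+j}\varepsilon_i\quad(j\ge0),\qquad A_j=-\sum_{i=k^*+j+1}^{k^*}\varepsilon_i\quad(j<0).$$
The decomposition $\varepsilon_i=d_i+z_{i-1}-z_i$ into a martingale difference and a coboundary is introduced in Section B.

### A.1 A local expansion

Let $R_j=(\|U_{k^*+j}\|^2-\|U_{k^*}\|^2)/(2N)$. Then $\hat\jmath$ maximizes $R_j$, and $R_0=0$.

**Lemma A.1.** *Under Assumption 2.1, $\hat\jmath=o_P(n)$. For any deterministic $m_n=o(n)$ there are $\omega_n=o_P(1)$ such that, for all $|j|\le m_n$,*
$$\big|R_j+a_n^2\psi(j)+\langle\Delta_n,A_j\rangle\big|\le\omega_na_n^2|j|+\|A_j\|^2/N.\tag{A.1}$$

*Proof.* Let $\psi_n$ be $\psi$ with $k^*/n$ in place of $\theta$, so that $|\psi_n(j)-\psi(j)|\le|j|/n$. The mean of $U_{k^*+j}$ is $-(N-\psi_n(j))\delta_n$. Lemma B.1(b) gives $\max_k\|U_k-EU_k\|=O_P(\sqrt n)$. Hence $a_n\psi_n(\hat\jmath)=O_P(\sqrt n)$, and $\hat\jmath=O_P(\sqrt n/a_n)=o_P(n)$.

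With $\bar\varepsilon$ the mean of $\varepsilon_1,\ldots,\varepsilon_n$, one has
$$-U_{k^*+j}=N\Delta_n+Y_j,\qquad Y_j=-\psi_n(j)\delta_n-A_j+j\bar\varepsilon .$$
Therefore $R_j=\langle\Delta_n,Y_j\rangle+\|Y_j\|^2/(2N)$. Both $\|\Delta_n-\delta_n\|$ and $\|\bar\varepsilon\|$ are $O_P(n^{-1/2})=o_P(a_n)$. It follows that $\langle\Delta_n,\delta_n\rangle=a_n^2(1+o_P(1))$ and $\langle\Delta_n,\bar\varepsilon\rangle=o_P(a_n^2)$. Finally,
$$\frac{\|Y_j\|^2}{2N}\le\frac{\|A_j\|^2}N+\frac{m_n}N|j|(a_n+\|\bar\varepsilon\|)^2,$$
which gives (A.1). $\square$

### A.2 Proof of Theorem 2.1

On the scale $L_n$ the drift is negligible, so by stationarity no block of indices is more likely than another to contain the maximum. Shift arguments of this kind are used for the location of suprema by Samorodnitsky and Shen (2013). The difficulty here is to exclude near ties, since no limit theorem is available for $\langle\delta_n,A_j\rangle$. They are excluded through the Gaussian part of $\Delta_n$.

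*Proof of Theorem 2.1.* After enlarging $L=L_n$, it may be assumed that $L$ is an integer tending to infinity and that $na_n^4L\to0$ still holds. Then $a_n^2L\to0$ and $L/n\to0$. Fix integers $K\ge1$ and $D\ge3$. Take $A'_j$ and $G_n$ from Lemma B.3 with $m=(2KD+1)L$.

Uniformly in $|j|\le m$,
$$\sqrt{N/L}\,R_j=P_j+o_P(1),\qquad P_j=-L^{-1/2}\big\langle\sqrt N\delta_n+G_n,A'_j\big\rangle.\tag{A.2}$$
To see this, note that after scaling the drift terms in (A.1) are $O_P((na_n^4L)^{1/2})$ and the quadratic term is $O_P((L/n)^{1/2})$. Replacing $Z_n$ with $G_n$ costs $o_P(1)$. Replacing $A_j$ with $A'_j$ costs $O_P(a_n\sqrt L+\sqrt{L/n})$.

For $-K\le i\le2K$, let
$$J_i=\{j\colon|j-iDL|\le L\},\qquad M_i=\max_{j\in J_i}P_j .$$
For $\eta>0$ and $0\le i\le K$, define
$$E_i=\{M_i\ge M_{i+k}-\eta\ \text{ for all }|k|\le K\}.$$
By (A.2), $P(|\hat\jmath|\le L)\le P(E_0)+o(1)$.

The increments of $A'$ are stationary and independent of $G_n$, so all the $E_i$ have the same probability. On $E_i\cap E_k$ one has $|M_i-M_k|\le\eta$. Bonferroni's inequality yields
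$$(K+1)P(E_0)\le1+\sum_{0\le i<k\le K}P(|M_i-M_k|\le\eta).\tag{A.3}$$

Let $\Omega_{ik}$ be the event that the numbers $L^{-1/2}\langle\phi_1,A'_j-A'_{j'}\rangle$, for $j\in J_i$ and $j'\in J_k$, are all at least $1$ or all at most $-1$. Lemma B.2 with $f_n=\phi_1$ gives
$$\lim_{D\to\infty}\limsup_{n\to\infty}P(\Omega_{ik}^c)=0.$$
Indeed, the limiting increment between the centers of the two blocks is normal with variance at least $\lambda_1D$, while the limiting laws of the oscillations within the blocks do not depend on $D$.

Write $G_n=\sqrt{\lambda_1}\zeta\phi_1+G_n^\perp$, where $\zeta$ is standard normal and independent of $(G_n^\perp,A')$. On $\Omega_{ik}$, the difference $M_i-M_k$ is a continuous, piecewise linear function of $\zeta$. Its slopes have a common sign and are at least $\sqrt{\lambda_1}$ in absolute value. Conditioning on $(G_n^\perp,A')$ gives
$$P(|M_i-M_k|\le\eta)\le P(\Omega_{ik}^c)+\eta/\sqrt{\lambda_1}.$$
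Insert this into (A.3), and let $n\to\infty$, then $\eta\to0$ and $D\to\infty$. This shows that $\limsup_nP(|\hat\jmath|\le L)\le1/(K+1)$. Since $K$ is arbitrary, the theorem follows. $\square$

### A.3 Proof of Theorem 2.2

*Proof of Theorem 2.2.* Choose $m_n=o(n)$ with $P(|\hat\jmath|\le m_n)\to1$. For $r\ge1$, put
$$T_n(r)=\frac1{a_n^2}\Big(\sup_{|j|\ge r}\frac{|\langle\delta_n,A_j\rangle|}{|j|}+\frac1{\sqrt N}\sup_{|j|\ge r}\frac{\|A_j\|}{|j|}\Big).$$
If $r\le|\hat\jmath|\le m_n$, then $R_{\hat\jmath}\ge0$ and (A.1) imply
$$\min\{\theta,1-\theta\}-\omega_n\le\Big(1+\|Z_n\|+N^{-1/2}\max_{|j|\le n}\|A_j\|\Big)T_n(r).$$
The factor in parentheses is $O_P(1)$ and does not depend on $r$. Lemma B.1(c) and (2.1) give
$$\|T_n(r)\|_2\le c(\rho_n/r)^{1/2}+c\chi(r)(b_n/r)^{1-1/p},$$
where $\chi(r)\to0$ as $r\to\infty$.

With $r=K\rho_n+\eta b_n$, the right-hand side is at most $cK^{-1/2}+o(1)$. This proves the first claim. In the two special cases $\langle\delta_n,z_0\rangle=0$ almost surely, so the term with $\chi$ is absent. Take $r=\max\{1,K\rho_n\}$, and note that $|\hat\jmath|>K\rho_n$ implies $|\hat\jmath|\ge r$. $\square$

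### A.4 Proof of Theorem 2.3

Under Assumption 2.2, $\rho_n\to\infty$. For $u\in H$, define
$$f_n(u)=v_n^{-1/2}\big(\delta_n+u/\sqrt N\big),\qquad S_n(u)=\langle Cf_n(u),f_n(u)\rangle.$$
Under Assumption 2.2(b), the term $\delta_n$ is omitted from $f_n(u)$. This changes neither $S_n(u)$ nor any inner product with the errors.

Since $Nv_n\ge\operatorname{tr}(C^2)$, the maps $f_n$ and $S_n^{1/2}$ are Lipschitz uniformly in $n$. Also $S_n(0)\le1$ and $S_n(Z_n)=V_n/v_n$. Under Assumption 2.2(a),
$$a_nv_n^{-1/2}=a_n^{-1}\rho_n^{-1/2}=b_n^{1-1/p}\rho_n^{-1/2}=O(\rho_n^{1/2-1/p}).$$
In both cases, therefore,
$$\|f_n(u)\|\le c\big(\rho_n^{1/2-1/p}+\|u\|\big).\tag{A.4}$$

*Proof of Theorem 2.3.* The sequence $(Z_n,S_n(Z_n))$ is tight. It suffices to consider a subsequence along which it converges in distribution to some $(Z,S)$, and along which $c_n=(Nv_n)^{-1/2}$ converges.

It is first shown that $S>0$ almost surely. Note that $S_n(0)+c_n^2\operatorname{tr}(C^2)=1$. If $c_n\to0$, then $S=1$. Otherwise, use
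$$S_n(Z_n)\ge\lambda_1\big(\langle f_n(0),\phi_1\rangle+c_n\langle Z_n,\phi_1\rangle\big)^2 .$$
The distribution function of $\langle Z_n,\phi_1\rangle$ converges uniformly to that of a nondegenerate normal law, so $P(S=0)=0$. This proves the assertion on $V_n/v_n$.

Fix $M>0$ and apply Lemma B.3 with $m=\lceil M\rho_n\rceil$. Since $a_n^2\rho_n=(v_n\rho_n)^{1/2}$, the expansion (A.1) gives, uniformly in $|x|\le M$,
$$\frac{R_{\lfloor\rho_nx\rfloor}}{a_n^2\rho_n}=-\psi(x)-\rho_n^{-1/2}\big\langle f_n(G_n),A'_{\lfloor\rho_nx\rfloor}\big\rangle+o_P(1).\tag{A.5}$$
Here the quadratic term contributes $O_P(1/(na_n^2))$. Replacing $Z_n$ with $G_n$ costs $o_P(1)$, and replacing $A$ with $A'$ costs $O_P(\rho_n^{-1/p})$ by (A.4).

For each fixed $u$, Lemma B.2 applies to $f_n(u)$ along any subsequence on which the bounded sequence $S_n(u)$ converges. Hence the bounded Lipschitz distance between the laws of $-\rho_n^{-1/2}\langle f_n(u),A'_{\lfloor\rho_n\cdot\rfloor}\rangle$ and $S_n(u)^{1/2}W$ tends to zero.

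The variable $G_n$ has a fixed law and is independent of $A'$. By dominated convergence, the process in (A.5) therefore converges, jointly with $(Z_n,S_n(Z_n))$, to $\sqrt SW-\psi$, where $W$ is independent of $(Z,S)$. This holds for every $M$.

By Theorem 2.2 and Assumption 2.2, $\hat\jmath/\rho_n$ is tight. Every joint limit point of it maximizes the continuous process $\sqrt SW-\psi$, whose maximizer is unique. That maximizer equals $S\,\Xi_\theta$, where $\Xi_\theta$ is computed from the Brownian motion $S^{-1/2}W(S\,\cdot)$. This Brownian motion is independent of $(Z,S)$. Dividing by $S_n(Z_n)$ completes the proof. $\square$

### A.5 Proof of Theorem 2.4

*Proof of Theorem 2.4.* For a subsequence $(n_k)$, put $m_k=\lfloor2^{-k}b_{n_k}\rfloor$ and $x_k=km_ka_{n_k}$. Since $r_n=o(b_n)$, $b_n\to\infty$ and $a_nb_n\to\infty$, the subsequence can be chosen so that
$$m_k\ge2k^3\max\{1,r_{n_k}\},\qquad m_{k+1}\ge4m_k,\qquad x_{k+1}\ge2x_k .$$
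Let $(y_i)$ be iid, equal to $x_k$ with probability $k/m_k$ for $k\ge1$, and equal to zero otherwise. Then $P(y_0\ge x_k)\le2k/m_k\le 1$. Because $a_n^pb_n^{p-1}=1$,
$$Ey_0^p\le\sum_kk^{p+1}2^{-k(p-1)}<\infty .$$

Let $(\zeta_i)$ be iid standard normal and independent of $(y_i)$. For orthonormal $\phi,\phi'\in H$, set
$$\varepsilon_i=\zeta_i\phi+(y_{i-1}-y_i)\phi',\qquad\delta_n=a_n\big(s_n\phi+(1-s_n^2)^{1/2}\phi'\big),$$
where $s_n^2=\min\{1,a_n^2r_n\}\to0$. Assumption 2.1 holds with $C=\phi\otimes\phi$. For large $n$, $\rho_n=r_n+(Na_n^4)^{-1}\asymp r_n$.

Now let $n=n_k$. Uniformly in $|j|\le m_k$, the terms $a_ns_n\langle\phi,A_j\rangle$ and $\langle Z_n,A_j\rangle/\sqrt N$ are $O_P(a_n^2\sqrt{r_nm_k})$. Hence (A.1) gives, uniformly in this range,
$$R_j=a_n(1-s_n^2)^{1/2}(y_{k^*+j}-y_{k^*})+O_P(a_n^2m_k).$$
Put $L_k=k\max\{1,r_n\}$. With probability at least $1-3/k$, one has $y_{k^*+j}\le x_k/2$ for all $|j|\le L_k$. With probability at least $1-e^{-k}$, one has $y_{k^*+j}=x_k$ for some $1\le j\le m_k$.

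The gap $a_nx_k/2=ka_n^2m_k/2$ dominates the remainder. Thus $P(|\hat\jmath|\le L_k)\to0$, which proves the theorem. $\square$

### A.6 Proofs of Theorems 3.1 and 3.2

For $x\in\mathbb R^n$, extended by zeros, define the norm $|x|_h$ by
$$|x|_h^2=\frac1{nh}\sum_{j\in\mathbb Z}\Big(\sum_{i=j+1}^{j+h}x_i\Big)^2=\frac1n\sum_{i,j=1}^n\Big(1-\frac{|i-j|}h\Big)^+x_ix_j .$$
The Cauchy–Schwarz and triangle inequalities give
$$|x|_h^2\le\frac hn\sum_ix_i^2,\qquad|x|_h\le\frac1{\sqrt n}\sum_i|x_i|.\tag{A.6}$$
Let $B_n(f)=|(\langle f,\varepsilon_i\rangle)_{i\le n}|_h$. By Lemma B.1(b), a sum of at most $h$ consecutive errors has second moment at most $ch$. For $h\le n$, it follows that
$$\sup_{\|f\|\le1}B_n(f)=O_P(1).\tag{A.7}$$

**Lemma A.2.** *Let Assumptions 2.1 and 2.2 hold, and let $h/n\to0$. Then $\|\hat\delta_n\|/a_n\xrightarrow{P}1$ and*
$$(\hat V_n/v_n)^{1/2}=(1+o_P(1))B_n(f_n(Z_n))+o_P(1).$$

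*Proof.* Let $\kappa_n=k^*/\hat k_n^*$ if $\hat\jmath\ge0$, and $\kappa_n=(n-k^*)/(n-\hat k_n^*)$ otherwise. Since $\hat\jmath=o_P(n)$, one has $\kappa_n\xrightarrow{P}1$, and Lemma B.1(b) gives $\|A_{\hat\jmath}\|=o_P(\sqrt n)$. Therefore
$$\hat\delta_n=\kappa_n\big(\delta_n+\hat Z_n/\sqrt N\big),\qquad\|\hat Z_n-Z_n\|=o_P(1).$$
This proves the first claim.

Write $\hat\varepsilon_i=\varepsilon_i-\bar\varepsilon_i+w_i\delta_n$. Here $\bar\varepsilon_i$ is the mean of the errors on the estimated segment containing $i$, and $w_i$ is $\mathbb 1\{i>k^*\}$ minus its mean on that segment. The last two terms are shown to be negligible.

One has $\sum_i|w_i|\le2|\hat\jmath|=O_P(\rho_n)$. By (A.6), the term $w_i\delta_n$ changes $\hat V_n^{1/2}$ by
$$O_P(a_n^2\rho_n/\sqrt n)=O_P\big((v_n\rho_n/n)^{1/2}\big)=o_P(v_n^{1/2}).$$

Lemma B.1(b), (A.4) with $u=0$, and $\rho_n=o(n)$ give $\max_{k\le n}|\langle\hat\delta_n,\sum_{i\le k}\varepsilon_i\rangle|=O_P(\sqrt{nv_n})$. By (A.6), the term $\bar\varepsilon_i$ changes $\hat V_n^{1/2}$ by $O_P((hv_n/n)^{1/2})=o_P(v_n^{1/2})$.

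What remains is $B_n(\hat\delta_n)=\kappa_nv_n^{1/2}B_n(f_n(\hat Z_n))$. By (A.7), $\hat Z_n$ may be replaced with $Z_n$. $\square$

*Proof of Theorem 3.1.* It is first checked that
$$E\langle\delta_n,z_0\rangle^2=o(hv_n).\tag{A.8}$$
The left-hand side vanishes in cases (b) and (c), and under Assumption 2.2(b). Under Assumption 2.2(a),
$$\frac{v_n}{a_n^2}=a_n^2\rho_n\ge c\max\Big\{a_n^{(p-2)/(p-1)},\frac1{na_n^2}\Big\}\ge cn^{-\gamma_p},$$
where the last step follows by minimizing over $a_n$. So (A.8) holds in case (a) as well.

Fix $u\in H$ and put $\xi_i=\langle f_n(u),d_i\rangle$. Block sums of the coboundary telescope, so (A.8) and $h\to\infty$ give
$$E\big(B_n(f_n(u))-|\xi|_h\big)^2\le\frac{4(n+h)}{nh}E\langle f_n(u),z_0\rangle^2\to0 .$$
With $\xi_i=0$ for $i\le0$,
$$|\xi|_h^2=\frac1n\sum_{i=1}^n\xi_i^2+\frac2n\sum_{i=1}^n\xi_i\pi_i,\qquad\pi_i=\frac1h\sum_{l=1}^{h-1}(\xi_{i-1}+\cdots+\xi_{i-l}).$$
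By (A.4), Lemma B.2 applies along subsequences with $m_n=n$. It shows that the first term is $S_n(u)+o_P(1)$. Since the limit of the partial sums is continuous and $h=o(n)$, it also shows that $\max_i|\pi_i|=o_P(\sqrt n)$.

The $\pi_i$ are predictable, so for every $\eta>0$,
$$E\Big(\frac1n\sum_{i=1}^n\xi_i\pi_i\mathbb 1\{|\pi_i|\le\eta\sqrt n\}\Big)^2\le\eta^2S_n(u).$$
The second term is therefore $o_P(1)$.

It follows that $B_n(f_n(u))-S_n(u)^{1/2}\xrightarrow{P}0$ for each $u$. By (A.7), this difference is Lipschitz in $u$ with a constant that is $O_P(1)$, so the convergence is uniform on compact sets. Since $Z_n$ is tight in $H$, it also holds at $u=Z_n$.

Lemma A.2 now gives $(\hat V_n/v_n)^{1/2}=(V_n/v_n)^{1/2}+o_P(1)$. Theorem 2.3 yields $\hat V_n/V_n\xrightarrow{P}1$ and $\|\hat\delta_n\|^4\hat\jmath/\hat V_n\xrightarrow{\mathcal D}\Xi_\theta$. As $\hat\theta\xrightarrow{P}\theta$, the estimated quantiles converge, and the coverage statement follows. $\square$

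*Proof of Theorem 3.2.* The $k$th coordinate in (3.1) has variance $2^{-k}\lambda_k$ and long-run variance $\lambda_k$, and it depends only on the last $2^k$ innovations. Hence $C=\sum_k\lambda_k\phi_k\otimes\phi_k$ and, for every $p$,
$$\sum_{j\ge0}\nu_j\le c\sum_k2^k(2^{-k}\lambda_k)^{1/2}=c\sum_kk^{-2}<\infty .$$

The condition $\gamma<\gamma_p$ allows a choice of $\beta$ with
$$\gamma\,\frac{p-1}{p-2}<\beta<\frac{1-\gamma}2 .$$
Set $k_n=\lceil\log_2(h\log n)\rceil$ and $\delta_n=n^{-\beta}\phi_{k_n}$. Then $\lambda_{k_n}\ge cn^{-\gamma}(\log n)^{-5}$. The two bounds on $\beta$ give, respectively,
$$\rho_n/b_n\ge\lambda_{k_n}a_n^{-(p-2)/(p-1)}\to\infty,\qquad nv_n\ge na_n^2\lambda_{k_n}\to\infty .$$
Thus Assumptions 2.1(d) and 2.2(a) hold, and Corollary 2.2(a) gives $\hat\jmath/\rho_n\xrightarrow{\mathcal D}\Xi_\theta$.

On the other hand, (A.6) yields
$$EB_n(\delta_n)^2\le ha_n^22^{-k_n}\lambda_{k_n}\le v_n/\log n,$$
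and (A.7) yields $B_n(Z_n/\sqrt N)=O_P(n^{-1/2})=o_P(v_n^{1/2})$. By Lemma A.2, $\hat V_n=o_P(v_n)$. Both endpoints of $I_n$ are therefore within $o_P(\rho_n)$ of $\hat k_n^*$. Since $P(\Xi_\theta=0)=0$, the coverage tends to zero. $\square$

## B Technical lemmas

Assumption 2.1 is in force in this section. Since $\|E[\varepsilon_j\mid\mathcal F_0]\|_p\le\nu_j$, the series $z_i=\sum_{j\ge1}E[\varepsilon_{i+j}\mid\mathcal F_i]$ converges in $L^p$. As in Gordin (1969),
$$\varepsilon_i=d_i+z_{i-1}-z_i,\tag{B.1}$$
where $(d_i)$ is a stationary martingale difference sequence in $L^p$. Comparing the variances of partial sums shows that $E[d_0\otimes d_0]=C$. In particular, $C$ has finite trace.

**Lemma B.1.** *There is a function $\chi$ decreasing to zero such that the following hold for all $f\in H$ and $m,r\ge1$.*

(a) $j\nu_j\to0$ *as* $j\to\infty$.

(b) $\big\|\max_{|j|\le m}\|A_j\|\big\|_2\le c\sqrt m$, *and*
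$$\Big\|\max_{|j|\le m}|\langle f,A_j\rangle|\Big\|_2\le c\big(m\langle Cf,f\rangle\big)^{1/2}+\|f\|\chi(m)m^{1/p}.$$

(c) $\big\|\sup_{|j|\ge r}\|A_j\|/|j|\big\|_2\le cr^{-1/2}$, *and*
$$\Big\|\sup_{|j|\ge r}\frac{|\langle f,A_j\rangle|}{|j|}\Big\|_2\le c\big(\langle Cf,f\rangle/r\big)^{1/2}+c\|f\|\chi(r)r^{1/p-1}.$$

*The terms containing $\chi$ may be omitted if $\langle f,z_0\rangle=0$ almost surely.*

*Proof.* For $i\le j$, construct $\varepsilon_{0,i}$ and $\varepsilon_{0,j}$ from independent copies. Then $(\varepsilon_{0,j},\varepsilon_{0,i})$ has the law of $(\varepsilon_0,\varepsilon_{0,i})$, so $\nu_j\le2\nu_i$. Summing over $j/2\le i\le j$ gives (a).

For (b), apply Doob's inequality to the martingale part of (B.1), started at the left end of the window. For the coboundary, note that for every $t>0$,
$$E\max_{|j|\le m}\|z_j\|^p\le t^p+(2m+1)E\big[\|z_0\|^p\mathbb 1\{\|z_0\|>t\}\big].$$
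The left-hand side is therefore $o(m)$, which defines $\chi$.

Part (c) follows by applying (b) on the ranges $2^lr\le|j|<2^{l+1}r$ and summing over $l\ge0$. $\square$

The next lemma is an invariance principle for projections whose long-run variance may be much smaller than the squared norm of the projecting function.

**Lemma B.2.** *Let $m_n\to\infty$, and let $f_n\in H$ be deterministic with*
$$\langle Cf_n,f_n\rangle\to s^2<\infty,\qquad\|f_n\|=O(m_n^{1/2-1/p}).$$
*Put $\xi_i=\langle f_n,d_i\rangle$. Then $m_n^{-1}\sum_{1\le i\le m_nx}\xi_i^2\to s^2x$ in $L^1$ for each $x>0$. Moreover, the processes $m_n^{-1/2}\sum_{1\le i\le m_nx}\xi_i$, $x\ge0$, and $m_n^{-1/2}\langle f_n,A_{\lfloor m_nx\rfloor}\rangle$, $x\in\mathbb R$, converge weakly to $sW$ on compact intervals.*

*Proof.* Write $m=m_n$. For $\eta>0$,
$$E\big[\xi_0^2\mathbb 1\{|\xi_0|>\eta\sqrt m\}\big]\le\frac{\|f_n\|^p}{(\eta\sqrt m)^{p-2}}E\big[\|d_0\|^p\mathbb 1\{\|d_0\|>c\eta m^{1/p}\}\big]\to0.\tag{B.2}$$

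Let a prime indicate that $(e_l\colon l\le0)$ has been replaced with one independent copy. Then $(\xi_i-\xi_i'\colon i\ge1)$ is a martingale difference sequence for the filtration enlarged by that copy. By (B.1), its partial sums have $L^p$ norm at most $\|f_n\|(\sum_j\nu_j+4\|z_0\|_p)$. Burkholder's inequality gives
$$\Big\|\Big(\sum_{i\ge1}(\xi_i-\xi_i')^2\Big)^{1/2}\Big\|_p\le c\|f_n\|.\tag{B.3}$$

For the first assertion, it suffices to take $x=1$ and $m$ an integer. Partition the positive integers into consecutive blocks of length $2^l$. Define $\xi_i^{(l)}$ by replacing all innovations that precede the block of $i$ with an independent copy. A fresh copy is used for each block and each level $l$. Put $Q_l=\sum_{i\le m}(\xi_i^{(l)})^2$. When $2^l\ge m$, $Q_l$ has the law of $\sum_{i\le m}\xi_i^2$.

For $2^l\le m$, the difference $Q_{l+1}-Q_l$ is a sum of at most $2^{-l}m$ independent centered terms, one for each block of level $l+1$. The term belonging to a block $J$ is bounded in absolute value by
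$$\Big(\sum_{i\in J}(\xi_i^{(l+1)}-\xi_i^{(l)})^2\Big)^{1/2}\Big(\sum_{i\in J}(\xi_i^{(l+1)}+\xi_i^{(l)})^2\Big)^{1/2}.$$
The first factor has $L^p$ norm at most $c\|f_n\|$, by (B.3) applied to $J$ and to its two halves. The second has $L^2$ norm at most $c2^{l/2}$.

Define $q\in(1,2)$ by $1/q=1/2+1/p$. For independent centered variables, $E|\sum Y_i|^q\le2\sum E|Y_i|^q$ (von Bahr and Esseen, 1965). Together with Hölder's inequality, this gives
$$\|Q_{l+1}-Q_l\|_q\le c(2^{-l}m)^{1/q}\,2^{l/2}\|f_n\|\le cm2^{-l/p}.\tag{B.4}$$

For fixed $l$, the summands of $Q_l$ have the law of $\xi_0^2$ and are independent across blocks. After truncating them at $\eta^2m$, the variance of $Q_l/m$ is at most $2^l\eta^2E\xi_0^2$. The discarded part tends to zero in $L^1$ by (B.2). Hence $Q_l/m\to s^2$ in $L^1$. Summing (B.4) over the levels from $l$ upward gives
$$\limsup_{n\to\infty}E\Big|\frac1m\sum_{i\le m}\xi_i^2-s^2\Big|\le c2^{-l/p},$$
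and $l$ is arbitrary.

The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) requires convergence in probability of the sums of squares and convergence to zero in $L^1$ of the largest normalized increment. The first has just been shown, and the second follows from (B.2). By stationarity, the sums may be started at the left end of any compact interval. Finally, the coboundary in (B.1) contributes $m^{-1/2}\|f_n\|\,o_P(m^{1/p})=o_P(1)$ uniformly on compact intervals. $\square$

The last lemma adapts the replacement of innovations used in Lemma B.2 of the online supplement to ARS.

**Lemma B.3.** *Let $1\le m=m_n=o(n)$ be integers. On an enlarged probability space there are $(A'_j\colon|j|\le m)$, with the law of $(A_j\colon|j|\le m)$, and $G_n\sim\mathcal N(0,C)$, independent of $A'$, such that*
$$\|Z_n-G_n\|=o_P(1),\qquad\max_{|j|\le m}\|A_j-A'_j\|=O_P\big(\min\{1,m/\sqrt n\}\big).$$

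*Proof.* Let $w=\max\{2m,\lceil\sqrt n\rceil\}$, so that $w=o(n)$. Construct $A'$ by replacing $(e_l\colon l\le k^*-w)$ with an independent copy. By Lemma B.1(a), each of the $2m$ errors involved changes by at most $c/w$ in $L^p$. This gives the bound for $A-A'$.

Construct $Z_n'$ from $Z_n$ in two steps. First delete the errors with $k^*-w<i\le k^*+w$. Then, in the errors with $i>k^*+w$, replace $(e_l\colon l\le k^*+w)$ with a second independent copy. The variables $Z'_n$ and $A'$ depend on disjoint sets of innovations and are thus independent. Lemma B.1(b) and the summability of $(\nu_j)$ give $\|Z_n-Z'_n\|=O_P(\sqrt{w/n})=o_P(1)$.

Hence the law of $Z_n'$ converges to $\mathcal N(0,C)$ in the Prokhorov metric. By the Strassen–Dudley theorem, $Z_n'$ can be coupled with $G_n\sim\mathcal N(0,C)$ so that $\|Z_n'-G_n\|=o_P(1)$. Realizing $G_n$ as a function of $Z'_n$ and an independent uniform variable preserves the independence from $A'$. $\square$
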